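# When Is a Fixed Score Enough? Near-Duplicates and the Gap Between Per-Point and Set-Level Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a training point depends on which other points are selected. Bai and Zhi (2026) showed that this makes top-$k$ selection suboptimal in a model of duplicated modes. We study arbitrary data distributions. We compare the best $k$-subset of $N$ independent points, chosen with hindsight, against the top $k$ of a randomized score fixed before the pool is drawn. Features $\varphi$ are bounded and the ridge parameter is fixed.

*The criterion* is a soft count of near-duplicates, $\varepsilon=N\,\mathbb E\langle\varphi,\varphi'\rangle^4$. For information gain and Bayesian ridge risk on an i.i.d. pool, **one fixed score comes within $o(N)$ of the best subset whenever $\varepsilon\to0$**, in any dimension. For information gain the condition is also necessary for this to hold at all budgets, provided the pool's expected scatter matrix has bounded norm. Under the same proviso, when $\varepsilon\to0$, we identify an asymptotically optimal score and the optimal value. A parallel characterization holds for coverage objectives.

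*Labels* extend the result. For coverage objectives, class quotas combined with one fixed score are asymptotically optimal when the labels explain the near-duplicates. For kernel learners, we characterize when class counts alone determine the risk of every subset; necessity again uses the proviso, and classes of at least two points.

*The restrictions* are that the score depends on the distribution and the budget, and that the error decays only logarithmically in $\varepsilon$.

## 1 Introduction

Data selection usually takes one of two forms. A per-point method scores each example and keeps the top $k$. A set-level method optimizes the subset jointly. Bai and Zhi (2026) describe the difference through the *context function*, the marginal value of a point given the points already selected. They identify two sources of context dependence: a duplicate can erase a point's residual, and correlated neighbours can rotate it. For equal modes of exact duplicates, they compute the resulting loss of top-$k$ selection.

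This leaves the general question open. In almost any geometry, a point's marginal value varies substantially with its context. When does that variation make a scalar score inadequate?

For information gain and coverage objectives, under the normalizations of §2, we show that it does so exactly when the pool contains near-duplicates. Without them, a score fixed in advance asymptotically matches exhaustive search over all $\binom Nk$ subsets. It therefore matches greedy selection and every other set-level method too. This remains true when the budget is proportional to the dimension, where the utility is far from additive.

**Contributions.** All results concern independent pools and utilities with bounded marginal values.

- **A necessary and sufficient condition (§3.1).** If the near-duplicate index is at most $\varepsilon\in[1/N,1/2]$, a fixed score loses $O(k\log(eN/k)/\log(1/\varepsilon))$ for information gain, ridge risk and coverage. For information gain and coverage on unsaturated pools, a non-vanishing index forces a loss of $\Omega(N)$ at some budget.
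- **The optimal score (§3.2).** For information gain on unsaturated pools with small index, a self-consistent leverage score is nearly optimal. A variational formula approximates the value of the best subset.
- **Two reductions to class balance (§3.1, §3.3).** For coverage, class quotas handle the near-duplicates that labels explain. For kernel learners, a within-class variance controls whether anything beyond class counts matters.
- **A principle for general learners (§4).** A fixed score suffices whenever the context functions have a subexponential net under the data distribution. Neither submodularity nor convexity is needed.

**Roadmap.** §2 defines the comparison and §3 states the results. §4 proves the general principle. The appendices apply it and prove the converses and the variational formula.

## 2 Scores, subsets and near-duplicates

*Aim of this section.* We fix the meaning of a per-point rule, the utilities it is judged on, and the statistic that governs its loss.

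**The pool.** The points $x_1,\dots,x_N$ are independent, with $N\ge2$. Point $i$ has a fixed label $\alpha(i)$, regarded as part of the point, and law $\mu_{\alpha(i)}$. Class $\alpha$ has $m_\alpha$ points, and $\mu=\frac1N\sum_i\mu_{\alpha(i)}$. An *unlabeled* pool has one class and is i.i.d. Throughout, $x,x'$ denote independent draws from $\mu$, sets of points may contain repeats, and all maps are measurable.

A utility $U$ is a function on finite sets of points. Its context function is
$$g(x\mid Z)=U(Z+x)-U(Z).$$

**The two selectors.** The set-level optimum is
$$\mathrm{OPT}_k=\mathbb E\max_{|S|=k}U(S),$$
where $S$ ranges over subsets of the pool.

A *fixed score* is a function $s(x,\zeta)$. It may depend on $U,N,k$ and the laws $\mu_\alpha$, but not on the realized pool. Point $i$ receives $s(x_i,\zeta_i)$, where the $\zeta_i$ are independent and uniform on $[0,1]$. Ties are broken at random. For quotas $n=(n_\alpha)$ with $n_\alpha\le m_\alpha$ and $\sum n_\alpha=k$, let $\mathrm{Top}(s,n)$ contain the $n_\alpha$ highest-scoring points of each class. Put
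$$\mathrm{TOP}_k=\sup_s\ \mathbb E\max_n U(\mathrm{Top}(s,n)),\qquad \mathrm{gap}_k=\mathrm{OPT}_k-\mathrm{TOP}_k\ge0 .$$
For an unlabeled pool this is plain top-$k$ selection. With labels, the quotas are the only decision made jointly.

**Three utilities.** Fix $\kappa\ge1$. Constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. For a kernel learner, let $\varphi(x)\in\mathbb R^d$ satisfy $\|\varphi\|^2\le\kappa$, with the ridge parameter scaled to one. Write
$$\Sigma=\mathbb E_\mu\varphi\varphi^\top,\qquad G_Z=\Big(I+\sum_{z\in Z}\varphi(z)\varphi(z)^\top\Big)^{-1}.$$

- *Information gain:* $U(Z)=-\log\det G_Z$, so $g=\log(1+\varphi^\top G_Z\varphi)$.
- *Risk:* $U(Z)=-\operatorname{tr}(AG_Z)$ for a target $0\preceq A\preceq I$, so $g=\varphi^\top G_ZAG_Z\varphi/(1+\varphi^\top G_Z\varphi)$. Taking $A=\Sigma/\|\Sigma\|$ gives, up to scale, the Bayesian prediction risk whose noiseless limit Bai and Zhi study.
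- *Coverage:* each point covers a set $B(x)$ of measure at most one, and $U(Z)$ is the measure of $\bigcup_{z\in Z}B(z)$.

Coverage includes the hard latent-mode model, where $B(x)$ is the mode of $x$. It also includes facility location for a nonnegative similarity of mass at most one per point: take $B(x)=\{(y,t):0\le t<\mathrm{sim}(x,y)\}$.

**Definition 1 (near-duplicate index).** Let $a(x)=\varphi(x)\varphi(x)^\top$ for kernel learners and $a(x)=\mathbf 1_{B(x)}$ for coverage. The *overlap* $O(x,x')=\langle a(x),a(x')\rangle$ is then $\langle\varphi(x),\varphi(x')\rangle^2$, or the measure of $B(x)\cap B(x')$. Let $\tilde a$ be $a$ minus its class mean. Define
$$\mathsf{dup}=N\,\mathbb E\,O(x,x')^2,\qquad \mathsf{dup}_{\rm lab}=N\,\mathbb E\langle\tilde a(x),\tilde a(x')\rangle^2\le\mathsf{dup}.$$

A point's total overlap with the pool is about $N\,\mathbb E\,O$. When this total is of order one, $\mathsf{dup}$ is small if it is spread over many weak neighbours, and large if a few neighbours carry it.

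**Definition 2 (unsaturated pools).** A pool is *unsaturated* if $N\Sigma\preceq\kappa I$ in the kernel case, or if $N\mu\{x:\omega\in B(x)\}\le\kappa$ for every $\omega$ in the coverage case.

Thus the whole pool covers each direction a bounded number of times on average, and budgets proportional to $N$ are binding.

## 3 The gap in a general geometry

*Aim of this section.* We state when a fixed score suffices, which score to use, and when class counts make scores irrelevant. Write $L=\log(eN/k)$.

### 3.1 Near-duplicates are the obstruction

**Theorem 1 (a fixed score suffices).** Let $1/N\le\varepsilon\le1/2$, and assume one of the following.

(a) The pool is unlabeled, $U$ is information gain or risk, and $\mathsf{dup}\le\varepsilon$. It is enough that this inequality holds after projecting at most $\varepsilon N$ fixed directions out of the features.

(b) The labels are arbitrary, $U$ is a coverage utility, and $\mathsf{dup}_{\rm lab}\le\varepsilon$.

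Then, for every $1\le k\le N$,
$$\mathrm{gap}_k\le C\,\frac{kL}{\log(1/\varepsilon)} .$$
The same bound holds if a quality term $\sum_{z\in Z}q(z)$ with $|q|\le\kappa$ is added to $U$.

This theorem does not require an unsaturated pool. The projection in (a) allows a few strong directions shared by all points, such as a common mean.

**Theorem 2 (near-duplicates force a gap).** For an unlabeled, unsaturated pool, with $U$ information gain or coverage,
$$\max_k\mathrm{gap}_k\ \ge\ c\,\mathsf{dup}^{102}\,N-C\sqrt{N\log N}.$$

The exponent is not optimized. Since $kL\le N$, the two theorems give a characterization.

**Corollary 1.** Consider unlabeled, unsaturated pools with $N\to\infty$ and $\kappa$ fixed. For information gain and for coverage,
$$\max_k\mathrm{gap}_k=o(N)\quad\Longleftrightarrow\quad\mathsf{dup}\to0 .$$

### 3.2 The optimal score

For information gain we can name the score. Let $\mathcal T_k$ be the set of functions $T$ with $0\le T\le1$ and $N\int T\,d\mu=k$. For $G\succ0$, put $\ell_G(x)=\log(1+\varphi^\top G\varphi)$ and
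$$J_T(G)=\operatorname{tr}G-\log\det G-d+N\!\int\ell_G\,T\,d\mu,\qquad \Psi_k=\min_{G\succ0}\ \sup_{T\in\mathcal T_k}J_T(G).$$

**Theorem 3 (self-consistent leverage).** Let $U$ be information gain on an unlabeled, unsaturated pool with $\mathsf{dup}\le\varepsilon$, where $1/N\le\varepsilon\le1/2$. For $1\le k<N$,
$$|\mathrm{OPT}_k-\Psi_k|\le C\,\frac{kL}{\log(1/\varepsilon)} .$$
Moreover, there are $G\succ0$, $\tau\in\mathbb R$ and $T\in\mathcal T_k$ satisfying
$$G^{-1}=I+N\!\int\frac{\varphi\varphi^\top}{1+\varphi^\top G\varphi}\,T\,d\mu,\qquad T=\frac1{1+e^{(\tau-\ell_G)/\sqrt\varepsilon}},$$
such that the top $k$ of $\ell_G(x_i)+\sqrt\varepsilon\,\xi_i$, with independent standard logistic $\xi_i$, attains $\mathrm{OPT}_k$ in expectation up to the same error.

The score measures leverage against the sample that the score itself selects.

### 3.3 When class counts are all that matter

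For a kernel learner, define
$$\mathsf{var}=\sup_{Q=Q^\top,\ \|Q\|\le1}\ \frac1N\sum_i\operatorname{Var}\big(\varphi(x_i)^\top Q\varphi(x_i)\big).$$
Let $\mathrm{spread}_k$ be the expected maximum of $U(S)-U(Y)$ over all pairs of $k$-subsets with the same class counts.

**Theorem 4 (pure class balance).**

(a) If $\mathsf{var}\le\varepsilon$ with $1/N\le\varepsilon\le1/2$, then $\mathrm{spread}_k\le CkL/\log(1/\varepsilon)$ for information gain and for every risk.

(b) If the pool is unsaturated and every class has at least two points, then the risk for some target $A$ satisfies $\max_k\mathrm{spread}_k\ge c\,\mathsf{var}^3N-C$.

In case (a), if an additive quality term is present, ranking by quality within each class is optimal for its quotas up to the same error.

### 3.4 Examples and scope

**The spectrum does not locate the boundary.** Let $N=2d$, and let $\varphi$ have $s$ nonzero coordinates, placed uniformly, with independent values $\pm s^{-1/2}$. For every $s$ we have $\Sigma=I/d$ and $\mathbb E\langle\varphi,\varphi'\rangle^2=1/d$. If two supports share $M$ coordinates, then
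$$\mathbb E\langle\varphi,\varphi'\rangle^4=s^{-4}\,\mathbb E[M+3M(M-1)].$$
Hence $2/s^2\le\mathsf{dup}\le2/s^2+6/d$. The case $s=1$ is the latent-mode geometry. The information-gain gap is linear at some budget when $s$ is bounded, and is $o(N)$ when $s\to\infty$. The covariance and the mean squared Gram entry are the same in both cases.

**Mixtures.** Let $\mu$ be any unsaturated mixture of uniform laws on centred spheres in subspaces of dimension at least $r$. The components may differ in radius and overlap arbitrarily. Each satisfies $\mathbb E\langle\varphi,v\rangle^4\le(3\kappa\|v\|^2/r)\,\mathbb E\langle\varphi,v\rangle^2$, so $\mathsf{dup}\le3\kappa^4/r$. Theorems 1 and 3 therefore apply for large $r$.

**Soft modes.** Let $\varphi=u_\alpha+\xi$, with arbitrary bounded class means and $\xi$ uniform on a sphere of bounded radius in an $r$-dimensional subspace. Then $\mathsf{var}\le C/r$. Theorem 4(a) applies for large $r$, without small noise or orthogonal modes.

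**Which scores are covered.** A score allowed to depend arbitrarily on the realized pool can encode the optimal subset, so a converse needs some restriction. Theorem 2 concerns fixed scores as defined in §2.

## 4 A reduction for general learners

*Aim of this section.* We prove the principle behind the upper bounds. First, a small family of additive statistics determines the utility of *all* subsets at once. Second, a per-point score can reproduce those statistics.

Here $U$ is any utility with $|g|\le1$, and constants are absolute. Let $\tilde g(x\mid Z)$ be $g(x\mid Z)$ minus its mean over the class of $x$.

**Definition 3 (context net).** A finite family $\mathcal F$ of functions with values in $[-2,2]$ is an *$\eta$-net* if $\log(2|\mathcal F|)\le\eta N$ and the following holds. Every $k$-point set $Z$ with at most $m_\alpha$ points in class $\alpha$ can be assigned $f_Z\in\mathcal F$ such that
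$$\sum_{z\in Z}\mathrm{err}_Z(z)\le\eta N,\qquad \mathrm{err}_Z(z):=\int\big|\tilde g(x\mid Z-z)-f_Z(x)\big|\,d\mu_{\alpha(z)}(x).$$

The approximation is required only on a fresh random point. The difficulty is that the optimal subset is chosen after seeing the pool, so its points are not fresh.

**Theorem 5.** If $U$ has an $\eta$-net with $\eta\le1/2$, then $\mathrm{gap}_k\le CkL/\log(1/\eta)$.

We use three standard facts.

- A function of $N$ independent variables with bounded differences $b$ is sub-Gaussian with variance proxy $Nb^2/4$ (McDiarmid, 1989).
- The mean of $n$ draws without replacement from a list in $[-2,2]$ is sub-Gaussian with proxy $4/n$ (Hoeffding, 1963).
- The expected maximum of $M$ centred sub-Gaussian variables with proxy $v$ is at most $\sqrt{2v\log M}$.

We also use, for $b>0$ and $0<\eta<1$,
$$\min\{k,N\eta^b\}\le\frac2b\,\frac{kL}{\log(1/\eta)}.\tag{1}$$
If $\eta^{b/2}\le k/N$, this follows from $N\eta^b\le k\eta^{b/2}$. Otherwise $\log(1/\eta)\le2L/b$.

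Write $f(S)=\sum_{x\in S}f(x)$ and $\mathrm{disc}(S,Y)=\max_{f\in\mathcal F}|f(S)-f(Y)|$.

**Lemma 1 (additive statistics determine utility).** Under the hypothesis of Theorem 5, with the maximum over all pairs of $k$-subsets having the same class counts,
$$\mathbb E\max_{S,Y}\big[U(S)-U(Y)-\mathrm{disc}(S,Y)\big]\le C\,\frac{kL}{\log(1/\eta)} .$$

*Proof.* Fix distinct index sets $S,Y$. Pair the $p$ indices of $S\setminus Y$ with those of $Y\setminus S$, within classes and without looking at the points. List the pairs in a uniformly random order $\pi$, as $(s_t,y_t)_{t\le p}$. Put $Z_0=Y$ and $Z_t=Z_{t-1}-y_t+s_t$, so that $Z_p=S$. Class means cancel within a pair, which gives
$$U(Z_t)-U(Z_{t-1})=\tilde g(s_t\mid Z_{t-1}-y_t)-\tilde g(y_t\mid Z_t-s_t).$$
Define errors in $[0,4]$ by
$$r_t=\big|\tilde g(s_t\mid Z_{t-1}-y_t)-f_{Z_{t-1}}(s_t)\big|,\qquad r_t'=\big|\tilde g(y_t\mid Z_t-s_t)-f_{Z_t}(y_t)\big|.$$
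Then
$$U(S)-U(Y)\le\mathbb E_\pi\sum_t\big[f_{Z_{t-1}}(s_t)-f_{Z_t}(y_t)\big]+\mathbb E_\pi\sum_t(r_t+r'_t).\tag2$$

*The main term.* Fix the pool. Given the set of the first $t-1$ pairs, $s_t$ is uniform among the remaining $p-t+1$ points of $S\setminus Y$. Those points form a uniformly random subset. Maximizing the sampling error over $\mathcal F$ gives
$$\mathbb E_\pi f_{Z_{t-1}}(s_t)\le\frac1p\,\mathbb E_\pi f_{Z_{t-1}}(S\setminus Y)+C\sqrt{\frac{\eta N}{p-t+1}} .$$
Given the set of the first $t$ pairs, $y_t$ is uniform among the $t$ removed points. In the same way,
$$\mathbb E_\pi f_{Z_t}(y_t)\ge\frac1p\,\mathbb E_\pi f_{Z_t}(Y\setminus S)-C\sqrt{\frac{\eta N}{t}} .$$
Sum over $t$ and group the terms with the same $Z_t$. Each of $Z_1,\dots,Z_{p-1}$ contributes at most $\mathrm{disc}(S,Y)/p$, and the two endpoints contribute at most $4$. Since $\eta N\ge\log 2$, the main term is at most $\mathrm{disc}(S,Y)+CN\sqrt\eta$ for every pool.

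*The errors.* Now fix $\pi$. Reveal the points of $Y$, followed by $s_1,s_2,\dots$. The point $s_t$ is independent of everything revealed before it, so $r_t$ has conditional mean $\bar r_t=\mathrm{err}_{Z_{t-1}}(y_t)$. For $\lambda>0$ we have $e^{\lambda r}\le1+re^{4\lambda}$ on $[0,4]$. Hence
$$\mathbb E\exp\Big(\lambda\sum_tr_t-e^{4\lambda}\sum_t\bar r_t\Big)\le1.\tag3$$

Under the random order, given the first $t-1$ pairs, $y_t$ is uniform among $p-t+1$ members of $Z_{t-1}$. Definition 3 therefore gives, for every pool,
$$\mathbb E_\pi\sum_t\bar r_t\le\sum_{j=1}^p\min\{4,\eta N/j\}\le\sum_{j=1}^p2\sqrt{\eta N/j}\le4N\sqrt\eta .$$
Take $\lambda=\frac1{16}\log(1/\eta)$. Averaging (3) over $\pi$ and applying Jensen's inequality yields
$$\mathbb E\exp\Big(\lambda\,\mathbb E_\pi\sum_tr_t\Big)\le\exp(4N\eta^{1/4}).$$
There are at most $e^{2kL}$ pairs $(S,Y)$, so
$$\mathbb E\max_{S,Y}\mathbb E_\pi\sum_tr_t\le\frac{2kL+4N\eta^{1/4}}{\lambda}.$$
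The $r'_t$ are the errors $r_t$ of the reversed path and obey the same bound.

By (2), the quantity in the lemma is at most $CkL/\log(1/\eta)+CN\eta^{1/4}$. It is also at most $2k$, so (1) finishes the proof. ∎

**Lemma 2 (scores reproduce additive statistics).** Let $0<\delta\le1$. Let $\mathcal H$ consist of all sums of at most $16/\delta^2$ functions $\pm\frac\delta8f$ with $f\in\mathcal F$. For every pool and every $k$-subset $S$, with class counts $n$, there is $h\in\mathcal H$ such that $Y_h=\mathrm{Top}(h+\zeta,n)$ satisfies
$$\max_{f\in\mathcal F}|f(S)-\mathbb E_\zeta f(Y_h)|\le\delta N .$$

*Proof.* Consider the potential
$$\Phi(h)=\mathbb E_\zeta\max_Y\sum_{i\in Y}\big(h(x_i)+\zeta_i\big)-h(S),$$
where $Y$ ranges over subsets with counts $n$. Then $\Phi\ge0$ and $\Phi(0)\le N$. The maximizer is almost surely unique and equals $Y_h$. So the derivative of $\Phi$ in direction $f$ is $\mathbb E_\zeta f(Y_h)-f(S)$.

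Given the other noise variables, point $i$ is selected exactly when its score exceeds an order statistic of the other scores in its class, unless the quota forces the decision. Replacing $h$ by $h+tf$ moves both sides of this comparison by at most $2t$. Each selection probability thus changes by at most $4t$, and the derivative by at most $8tN$.

If the derivative is below $-\delta N$ for some $f\in\pm\mathcal F$, a step of length $t=\delta/8$ lowers $\Phi$ by at least $t\delta N-4t^2N=\delta^2N/16$. Starting from $h=0$, at most $16/\delta^2$ such steps are possible. ∎

*Proof of Theorem 5.* Take $\delta=\eta^{1/4}$, so that $\log|\mathcal H|\le32\sqrt\eta\,N$. Apply Lemma 2 to an optimal subset $S$. Changing one $\zeta_i$ changes $Y_h$ by at most one swap. Bounded differences therefore give
$$\mathbb E_\zeta\,\mathrm{disc}(S,Y_h)\le\delta N+CN\sqrt\eta .$$
Put $V(h)=\max_nU(\mathrm{Top}(h+\zeta,n))$. By Lemma 1,
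$$\mathrm{OPT}_k\le\mathbb E\max_{h\in\mathcal H}V(h)+CN\eta^{1/4}+C\,\frac{kL}{\log(1/\eta)} .$$

It remains to fix $h$ before the pool is drawn. Changing one pair $(x_i,\zeta_i)$ replaces at most one selected point, for each quota vector. Hence $V(h)$ has bounded differences $2$, and
$$\mathbb E\max_hV(h)\le\max_h\mathbb EV(h)+\sqrt{2N\log|\mathcal H|}\le\mathrm{TOP}_k+8N\eta^{1/4}.$$
Conclude with $\mathrm{gap}_k\le2k$ and (1). ∎

## 5 Related work

**Per-point valuation.** Bai and Zhi (2026) supply the context-function viewpoint, the latent-mode obstruction and the question of when class balance suffices. Positive guarantees for top-$k$ Data Shapley assume monotonically transformed modular utilities (Wang et al., 2024) or small curvature (Chi et al., 2025). Tian et al. (2026) replace top-$k$ by a nonlinear aggregation of Shapley values. We allow strongly non-additive utilities and optimize over fixed scores.

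**Statistical theory of selection.** Kolossov, Montanari and Tandon (2023) analyze independent selection rules, either in fixed dimension or with Gaussian covariates. They also point out that leverage should be measured against the selected sample. For our utilities, Theorems 1 and 2 say when restricting attention to such rules costs nothing to first order.

**Optimal design.** Threshold rules are classical for subsampling in fixed dimension (Wynn, 1977; Pronzato and Wang, 2021). Rounding a convex relaxation is near-optimal when the budget is a large multiple of the dimension (Allen-Zhu et al., 2021). For D-optimal design it gives a constant factor when they are equal (Singh and Xie, 2018). Those rounding guarantees hold for every pool. For random pools, we obtain vanishing relative loss at budgets proportional to the dimension.

**Mean-field approximation and transference.** The principle that low gradient complexity implies mean-field behaviour is due to Chatterjee and Dembo (2016). Our index resembles the Hilbert–Schmidt condition of Basak and Mukherjee (2017). Yan (2017) and Austin (2019) treat general product spaces, but cover gradients in a uniform norm. That is too strong here, since uniform control of $\varphi^\top G_Z\varphi$ on a sphere determines $G_Z$ in operator norm. Lemma 1 needs only an average under the data distribution.

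Our strategy follows the transference arguments of combinatorics (Conlon and Gowers, 2016). Lemma 2 adapts the boosting proof of Trevisan, Tulsiani and Vadhan (2009), using the perturbed maximizer of Kalai and Vempala (2005).

**Random matrices.** Lemma 5 uses standard resolvent and contraction techniques (Silverstein and Bai, 1995; Louart and Couillet, 2018). Concentration of quadratic forms, as in Theorem 4, also governs the Marchenko–Pastur law (Yaskov, 2016). Those results describe an independent sample, whereas selection requires control of all its subsets simultaneously.

## 6 Limitations and conclusion

The logarithmic error makes the upper bounds asymptotic statements, and it is far from the polynomial lower bound. The scores use the data distribution; we do not analyze their estimation or computation. The constants deteriorate as the ridge parameter tends to zero. Theorem 2 is not proved for risk, and Theorem 1(b) is not proved for kernel learners. Utilities that use observed responses fall under Theorem 5 only when a context net can be constructed for them.

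Within this scope, context dependence alone does not require set-level selection. Many weak interactions can be absorbed into one score. For information gain and coverage on unsaturated pools, joint selection has a first-order advantage exactly when near-duplicates persist.

# Appendix

## A Context nets: proofs of Theorems 1 and 4

Dividing $U$ by a constant ensures $|g|\le1$. For the upper bounds it suffices to construct a $C\varepsilon^{1/8}$-net. Indeed, when $\varepsilon$ exceeds a constant, the trivial bound $Ck$ already proves the claims.

### A.1 Preliminaries

**Lemma 3.** Let $a$ be a bounded map into a separable Hilbert space, and let $R,\theta>0$. The ball $\|w\|\le R$ can be divided into $M$ cells of diameter at most $4\theta$ in the seminorm $\|\langle w,a\rangle\|_{L^2(\mu)}$, where
$$\log M\le2\min\Big\{\frac{R^2\,\mathbb E\|a\|^2}{\theta^2},\ \frac{R^4\,\mathbb E\langle a(x),a(x')\rangle^2}{\theta^4}\Big\}.$$

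*Proof.* Let $\sigma_j$ be the eigenvalues of $\mathbb E\,a\otimes a$. The two expectations equal $\sum\sigma_j$ and $\sum\sigma_j^2$. Put $y_j=R^2\sigma_j/\theta^2$.

Coordinates with $y_j\le1$ contribute at most $2\theta$ to the diameter. The others form an ellipsoid whose semi-axes $\theta\sqrt{y_j}$ exceed $\theta$. By a volume comparison, a maximal $\theta$-separated subset of it has at most $\prod_{y_j>1}3\sqrt{y_j}$ points. Finally, $\log(3\sqrt y)\le2y\le2y^2$ for $y\ge1$. ∎

Both kernel context functions are $C$-Lipschitz functions of the pair $(\varphi^\top G_Z\varphi,\ \varphi^\top G_ZAG_Z\varphi)$. Since $\|D\varphi\|^2\le\varphi^\top D\varphi$ for $0\preceq D\preceq I$, it follows that for $Z'\subseteq Z$,
$$|g(x\mid Z')-g(x\mid Z)|\le C\sqrt{\varphi^\top(G_{Z'}-G_Z)\varphi}.\tag4$$
By the Sherman–Morrison formula, $D_z:=G_{Z-z}-G_Z$ satisfies $0\preceq D_z\preceq(1+\kappa)G_Z\varphi(z)\varphi(z)^\top G_Z$. Hence
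$$\sum_{z\in Z}D_z\preceq(1+\kappa)(G_Z-G_Z^2)\preceq(1+\kappa)I.\tag5$$

### A.2 Proof of Theorem 1

Put $\theta=\varepsilon^{1/8}$. In each case we divide the contexts into at most $\exp(C\sqrt\varepsilon N)$ cells, on each of which $\tilde g(\cdot\mid Z)$ varies by at most $C\theta$ in $L^2(\mu)$. We then choose a representative $Z^\circ$ of each cell and set $f_Z=\tilde g(\cdot\mid Z^\circ)$. Since $Z$ has at most $m_\alpha$ points in class $\alpha$,
$$\sum_z\mathrm{err}_Z(z)\le CN\theta+\sum_z\big\|\tilde g(\cdot\mid Z-z)-\tilde g(\cdot\mid Z)\big\|_{L^1(\mu_{\alpha(z)})}.\tag6$$
A quality term cancels from all these differences. It remains to construct the cells and bound the last sum.

**Case (a).** The matrices $I-G_Z$ and $A-G_ZAG_Z$ are symmetric, with norm at most one and rank at most $2N$. Let $Q$ be either one. Let $P$ project onto the removed directions, and put $\psi=P^\perp\varphi$. Then
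$$\varphi^\top Q\varphi=\langle Q,\psi\psi^\top\rangle+\langle Q-P^\perp QP^\perp,\varphi\varphi^\top\rangle .$$
Here $\|Q\|_F^2\le2N$, and
$$\|Q-P^\perp QP^\perp\|_F^2=\|PQ\|_F^2+\|P^\perp QP\|_F^2\le2\varepsilon N.$$
Apply the second bound of Lemma 3 to the first term, and the first bound to the second term. The common refinement of the resulting partitions gives the required cells.

By (4), (5) and Cauchy–Schwarz, $\sum_z|g(x\mid Z-z)-g(x\mid Z)|\le C\sqrt N$ for every $x$. There is only one class, so the last sum in (6) is at most $C\sqrt N\le CN\theta$.

**Case (b).** Let $w_Z$ be the indicator of $\bigcup_zB(z)$. Then $\|w_Z\|^2\le N$, and $\tilde g(x\mid Z)$ equals $-\langle w_Z,\tilde a(x)\rangle$ plus a function independent of $Z$. Lemma 3, applied to $\tilde a$, gives the cells.

Let $V_i$ be the covariance operator of $a(x_i)$. These operators are positive semidefinite, so
$$\sum_i\|V_i\|_{\rm HS}^2\le\Big\|\sum_iV_i\Big\|_{\rm HS}^2=N\,\mathsf{dup}_{\rm lab}\le\varepsilon N .$$
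Since $\|w_Z-w_{Z-z}\|\le1$, the last sum in (6) is at most $\sum_i\|V_i\|_{\rm HS}^{1/2}\le N\varepsilon^{1/4}$.

In both cases Theorem 5 applies. ∎

### A.3 Proof of Theorem 4

**(a)** Take $\mathcal F=\{0\}$. By the Lipschitz property, $\mathrm{err}_Z(z)$ is at most $C$ times the sum of the class-$\alpha(z)$ standard deviations of the quadratic forms of $G_{Z-z}$ and $G_{Z-z}AG_{Z-z}$.

Each of these matrices has the form $M+M_z$, where $\|M\|\le1$ does not depend on $z$ and
$$M_z=D_z\qquad\text{or}\qquad M_z=D_zAG_Z+G_ZAD_z+D_zAD_z .$$
By (5) and $0\preceq D_zAD_z\preceq D_z$, every signed sum $\sum_z\pm M_z$ has norm at most $3(1+\kappa)$. Averaging over independent signs gives
$$\sum_z\operatorname{Var}_{\alpha(z)}(\varphi^\top M_z\varphi)\le\mathbb E_\pm\sum_i\operatorname{Var}_{\alpha(i)}\Big(\varphi^\top\sum_z\pm M_z\,\varphi\Big)\le C\varepsilon N .$$
Also $\sum_z\operatorname{Var}_{\alpha(z)}(\varphi^\top M\varphi)\le\varepsilon N$. By Cauchy–Schwarz, $\mathcal F$ is a $C\sqrt\varepsilon$-net. Apply Lemma 1, in which $\mathrm{disc}=0$.

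**(b)** Splitting $Q$ into positive and negative parts gives $0\preceq A\preceq I$ whose quadratic form has average within-class variance at least $\mathsf{var}/4$. Let
$$w_A=\frac{\varphi^\top A\varphi}{1+\|\varphi\|^2}\in[0,1].$$
The identity $\varphi^\top A\varphi=w_A/(1-w_I)$ expresses that form as a $C$-Lipschitz function of $(w_A,w_I)$. So for one of the targets $A$ and $I$, the function $w=g(\cdot\mid\emptyset)$ has average within-class variance $v\ge c\,\mathsf{var}$.

Form $\lfloor m_\alpha/2\rfloor\ge m_\alpha/3$ disjoint pairs of indices in each class. Choose $k\le N/3$ of the pairs uniformly. From each chosen pair, put the point with larger $w$ in $S$ and the other in $Y$. Since $\mathbb E|w-w'|\ge2\operatorname{Var}w$ within a class, $\mathbb E[w(S)-w(Y)]\ge kv$.

By (4) and $I-G_Z\preceq\sum_z\varphi(z)\varphi(z)^\top$,
$$|g(x\mid Z)-w(x)|\le C\Big(\sum_{z\in Z}O(x,z)\Big)^{1/2}.$$
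When $S$ or $Y$ is built one point at a time, each context lies in the other chosen pairs. The pool is unsaturated, so the expected total overlap with those pairs is at most $Ck/N$. Therefore
$$\mathbb E[U(S)-U(Y)]\ge kv-Ck\sqrt{k/N}.$$
Take $k=\lfloor cv^2N\rfloor$ with $c$ small. ∎

## B The converse: proof of Theorem 2

### B.1 Poisson selection

For $0\le T\le1$, let $\Pi_T$ be a Poisson process with intensity $\nu=NT\mu$. We use three identities and inequalities from Last and Penrose (2017, Chapters 4, 18 and 19), for functionals of at most polynomial growth in the number of points.

- Mecke's formula: $\mathbb E\sum_{x\in\Pi}f(x,\Pi-x)=\int\mathbb Ef(x,\Pi)\,d\nu$.
- The Poincaré inequality: $\operatorname{Var}f(\Pi)\le\int\mathbb E\big(f(\Pi+x)-f(\Pi)\big)^2d\nu$.
- The derivative of $\mathbb Ef(\Pi)$ along a change of intensity $\nu'$ is $\int\mathbb E[f(\Pi+x)-f(\Pi)]\,d\nu'$.

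Define
$$F(T)=\mathbb EU(\Pi_T),\qquad\gamma_T(x)=\mathbb Eg(x\mid\Pi_T),\qquad W_T(x,y)=\mathbb E\big[g(x\mid\Pi_T)-g(x\mid\Pi_T+y)\big].$$
In direction $h$, the derivative of $F$ is $N\int\gamma_Th\,d\mu$. The derivative of $\gamma_T(x)$ is $-N\int W_T(x,y)h(y)\,d\mu(y)$.

**Lemma 4.** For a fixed score on an unlabeled pool, let $T(x)$ be the probability that $x$ scores in the top $k/N$ quantile of the score distribution, with ties randomized. Then $T\in\mathcal T_k$, and the expected utility of the top $k$ is within $C\sqrt N$ of $F(T)$.

*Proof.* The top-$k$ set and the set above the quantile are nested. They differ by $|\mathrm{Bin}(N,k/N)-k|$ points. Replacing the pool size by a $\mathrm{Poisson}(N)$ variable turns the second set into $\Pi_T$. Each change affects at most $\sqrt N$ points in expectation. ∎

We need two properties of unsaturated pools, for information gain and coverage.

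- **(P1)** $U$ is submodular and $0\le g\le\kappa$. The kernels $O$ and $W_T$ are nonnegative, positive semidefinite and bounded by $C$. Their integrals in either variable are at most $C/N$.
- **(P2)** For every set $E$, $\iint_{E\times E}W_T^4\,d\mu\,d\mu\ge c\iint_{E\times E}O^4\,d\mu\,d\mu$.

For coverage, $W_T(x,y)$ is the integral over $B(x)\cap B(y)$ of the probability of being uncovered. Thus $e^{-\kappa}O\le W_T\le O$, and both properties follow.

For information gain, write $\varphi'=\varphi(y)$. Then
$$g(x\mid Z)-g(x\mid Z+y)=-\log(1-\rho^2),\qquad\rho^2=\frac{(\varphi^\top G_Z\varphi')^2}{(1+\varphi^\top G_Z\varphi)(1+\varphi'^\top G_Z\varphi')}\le\Big(\frac\kappa{1+\kappa}\Big)^2 .$$
This kernel is positive semidefinite, by its power series and the Schur product theorem. It lies between $\rho^2$ and $C\rho^2$. Together with $N\Sigma\preceq\kappa I$, this gives (P1).

Let $\bar G=\mathbb EG_{\Pi_T}$. Jensen's inequality gives $W_T\ge c(\varphi^\top\bar G\varphi')^2$, and operator convexity of the inverse gives $\bar G\succeq I/(1+\kappa)$. With $m=\int_E\varphi^{\otimes8}d\mu$,
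$$\iint_{E\times E}(\varphi^\top\bar G\varphi')^8=\langle m,\bar G^{\otimes8}m\rangle\ge c\|m\|^2=c\iint_{E\times E}O^4 .$$
This proves (P2).

### B.2 The argument

We charge a price per selected point. At some price, many points are barely worth selecting and also have near-duplicates that may be selected. Dropping such a point when its near-duplicate is present improves on every per-point rule.

Assume $\mathsf{dup}>0$, and put $\chi=N\,\mathbb EO^4$. Hölder's inequality and (P1) give $c\,\mathsf{dup}^3\le\chi\le C$. Set
$$\theta=c_1\chi^2,\qquad\Delta=c_2\chi\theta^2,$$
where $c_2$ is chosen small first and $c_1$ afterwards. In particular, $2\Delta\le\theta\le1$.

**Step 1: most points are marginal at some price.** Let $\tau_j=(j-1)\Delta$ for $0\le j\le n$, where $n\le C/\Delta$ is the first index with $\tau_n\ge\kappa$. By (P1), the functional
$$\Lambda_j(T)=F(T)-\tau_jN\!\int T\,d\mu$$
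is concave and $L^2$-continuous. So it has a maximizer $T_j$ on the weakly compact set $\{0\le T\le1\}$. Write $\gamma_j,W_j$ for the associated functions. Optimality says
$$\int(\gamma_j-\tau_j)(T-T_j)\,d\mu\le0\quad\text{for all }0\le T\le1.\tag7$$
In particular, $T_j=1$ almost everywhere on $\{\gamma_j>\tau_j\}$.

We have $\gamma_j-\gamma_{j+1}=\mathcal W(T_{j+1}-T_j)$, where $\mathcal W$ averages the integral operators $NW_T$ along the segment from $T_j$ to $T_{j+1}$. By (P1) and the Schur test, $0\preceq\mathcal W\preceq CI$. Using (7) at both prices,
$$\|\gamma_j-\gamma_{j+1}\|_2^2\le C\langle\gamma_j-\gamma_{j+1},T_{j+1}-T_j\rangle\le C\Delta\int(T_j-T_{j+1})\,d\mu .$$
The right side telescopes, so $\sum_j\|\gamma_j-\gamma_{j+1}\|_2^2\le C\Delta$.

Since $\gamma_0>\tau_0$ and $\gamma_n\le\tau_n$, each $x$ has a first index $j=j(x)$ with $\gamma_{j+1}(x)\le\tau_{j+1}$. At this index, $\gamma_j(x)>\tau_j$. Let
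$$E_j=\{x:j(x)=j,\ \gamma_j(x)\le\tau_j+\theta\},\qquad E=\bigcup_jE_j .$$
Then $T_j=1$ almost everywhere on $E_j$. Outside $E$, we have $\gamma_{j(x)}(x)-\gamma_{j(x)+1}(x)>\theta/2$. Hence $\mu(E^c)\le C\Delta/\theta^2=Cc_2\chi$.

**Step 2: near-duplicates share a price.** By (P1), for small $c_2$,
$$N\iint_{E\times E}O^4\ge\chi-C\mu(E^c)\ge\chi/2 .$$
The kernel $O^4$ is positive semidefinite, so $\iint_{E\times E}O^4\le n\sum_j\iint_{E_j\times E_j}O^4$. Property (P2) now gives
$$\sum_jN\iint_{E_j\times E_j}W_j^4\ge c\Delta\chi=c\,\frac{c_2}{c_1}\,\theta^3 ,$$
with $c$ independent of $c_1,c_2$. By (P1), pairs with $W_j<2\theta$ contribute at most $C\theta^3$. For small $c_1$, the other pairs contribute at least $\theta^3$.

For $x\in E_j$, put
$$\mathcal N_x=\{y\in E_j:W_j(x,y)\ge2\theta\},\qquad b(x)=N\mu(\mathcal N_x).$$
Since $W_j\le C$, we obtain $\int_Eb\,d\mu\ge c\theta^3$. Also $b\le C/\theta$, by (P1).

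**Step 3: some selected points are worth less than their price.** Fix $x\in E_j$ and write $\Pi=\Pi_{T_j}$. The number $X$ of points of $\Pi$ in $\mathcal N_x$ is Poisson with mean $b=b(x)$. Mecke's formula gives
$$\mathbb E\big[(\tau_j-g(x\mid\Pi))X\big]=N\!\int_{\mathcal N_x}\big(\tau_j-\gamma_j(x)+W_j(x,y)\big)\,d\mu(y)\ge\theta b .$$
By Cauchy–Schwarz,
$$\mathbb E(\tau_j-g(x\mid\Pi))_+^2\ge\frac{\theta^2b}{1+b}\ge c\theta^3b .$$
The positive part is bounded by $C$. So the numbers
$$\beta_j=\int T_j(x)\,\mathbb E\big(\tau_j-g(x\mid\Pi_{T_j})\big)_+\,d\mu(x)$$
sum to at least $c\theta^6$. Fix $j$ with $\beta:=\beta_j\ge c\Delta\theta^6\ge c\chi^{17}$, and drop the index $j$.

**Step 4: a joint improvement.** Mark each point of $\Pi$ independently with probability $\delta$. Let $M$ be the marked points and $\Pi'$ the others. Keep $\Pi'$ together with $M'=\{x\in M:g(x\mid\Pi-x)\ge\tau\}$. Submodularity gives
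$$U(\Pi'+M')\ge U(\Pi')+\sum_{x\in M'}g(x\mid\Pi-x),\qquad U(\Pi)\le U(\Pi')+\sum_{x\in M}g(x\mid\Pi').$$
Passing from $\Pi$ to $\Pi'+M'$ therefore raises $U-\tau|\cdot|$ by at least
$$\sum_{x\in M}\Big[\big(\tau-g(x\mid\Pi-x)\big)_+-\big(g(x\mid\Pi')-g(x\mid\Pi-x)\big)\Big].$$
By (P1), $\gamma_{(1-\delta)T}-\gamma_T\le C\delta$. By Mecke's formula, the sum has expectation at least $\delta N\beta-C\delta^2N$. Taking $\delta=c\beta$ gives a gain of at least $c\beta^2N$.

**Step 5: a fixed budget.** The process $\Pi$ is a subset of a Poisson pool, which can be coupled with our pool up to $\sqrt N$ points in expectation. Thus
$$\mathbb E\max_S\big(U(S)-\tau|S|\big)\ge\max\Lambda+c\beta^2N-C\sqrt N .$$
The $N+1$ variables $\max_{|S|=k}U(S)$ have bounded differences. So for some $k$,
$$\mathrm{OPT}_k-\tau k\ge\max\Lambda+c\beta^2N-C\sqrt{N\log N}.$$
Lemma 4 gives $\mathrm{TOP}_k-\tau k\le\max\Lambda+C\sqrt N$ for every $k$. Subtract, and use $\beta^2\ge c\chi^{34}\ge c\,\mathsf{dup}^{102}$. ∎

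## C The optimal score: proof of Theorem 3

**Lemma 5.** Under the hypotheses of Theorem 3, for every $0\le T\le1$, the function $J_T$ has a unique critical point, and
$$|F(T)-\min J_T|\le CN\sqrt\varepsilon .$$

*Proof.* Put $\nu=NT\mu$ and $M(H)=\int\varphi\varphi^\top/(1+\varphi^\top H\varphi)\,d\nu$. The function $J_T$ is coercive on positive definite matrices, so it has a minimizer. Every critical point $\Gamma$ satisfies $\Gamma^{-1}=I+M(\Gamma)$, and hence $\Gamma\preceq I$.

*Stability.* Suppose $0\prec H\preceq I$ and $H^{-1}=I+M(H)+R$. Put $D=H-\Gamma$ and $X=\Gamma^{-1/2}DH^{-1/2}$. Then $\|D\|_F\le\|X\|_F$, and
$$\|X\|_F^2=\operatorname{tr}D(\Gamma^{-1}-H^{-1})=\int\frac{(\varphi^\top D\varphi)^2}{(1+\varphi^\top\Gamma\varphi)(1+\varphi^\top H\varphi)}\,d\nu-\operatorname{tr}DR .$$
We have $(\varphi^\top D\varphi)^2\le\|X^\top\Gamma^{1/2}\varphi\|^2\,\varphi^\top H\varphi$ and $\Gamma^{1/2}M(\Gamma)\Gamma^{1/2}=I-\Gamma$. So the integral is at most $\frac\kappa{1+\kappa}\|X\|_F^2$. It follows that
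$$\|H-\Gamma\|_F\le(1+\kappa)\|R\|_F.\tag8$$
Taking $R=0$ proves uniqueness.

*The mean resolvent is almost critical.* Let $G=G_{\Pi_T}$, $\bar G=\mathbb EG$, $u=\varphi^\top G\varphi$ and $\bar u=\mathbb Eu$. With $m=\mathbb E_\mu\varphi^{\otimes4}$, the Poincaré inequality gives
$$N\!\int\operatorname{Var}u\,d\mu\le N^2\,\mathbb E\langle m,G^{\otimes4}m\rangle\le N^2\|m\|^2\le\varepsilon N.\tag9$$
Apply Mecke's formula and Sherman–Morrison to $I=G(I+\sum_{\Pi_T}\varphi\varphi^\top)$. This yields
$$I=\bar G\big(I+M(\bar G)\big)+R_0,\qquad R_0=\int\mathbb E\Big[G\varphi\varphi^\top\Big(\frac1{1+u}-\frac1{1+\bar u}\Big)\Big]d\nu .$$
For any matrix $Q$ with $\|Q\|_F=1$, we have $\int\|Q\varphi\|^2d\nu\le\kappa$. Cauchy–Schwarz and (9) therefore give $\|R_0\|_F\le\kappa\sqrt{\varepsilon N}$. Since $\bar G\succeq I/(1+\kappa)$, inequality (8) with $R=\bar G^{-1}R_0$ gives $\|\bar G-\Gamma\|_F\le C\sqrt{\varepsilon N}$.

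Combine this with (9) and the bound $N\int(\varphi^\top D\varphi)^2d\mu\le\kappa^2\|D\|_F^2$. We obtain
$$\int|\gamma_T-\ell_\Gamma|\,d\mu\le C\sqrt\varepsilon.\tag{10}$$

*Integration.* Let $\Gamma_s$ minimize $J_{sT}$ for $0\le s\le1$. The function $s\mapsto\min J_{sT}$ is concave and Lipschitz, with supergradient $N\int\ell_{\Gamma_s}T\,d\mu$. The function $s\mapsto F(sT)$ has derivative $N\int\gamma_{sT}T\,d\mu$. Both vanish at $s=0$. Apply (10) to $sT$ and integrate. ∎

*Proof of Theorem 3.* By Lemma 5, $F(T)\le\Psi_k+CN\sqrt\varepsilon$ for every $T\in\mathcal T_k$. Lemma 4 and $\varepsilon\ge1/N$ then give $\mathrm{TOP}_k\le\Psi_k+CN\sqrt\varepsilon$.

For the other direction, let $\mathcal E(T)\in[0,\log2]$ be the $\mu$-average of the binary entropy of $T$. Consider
$$\hat J(G)=\max_{T\in\mathcal T_k}\big[J_T(G)+N\sqrt\varepsilon\,\mathcal E(T)\big].$$
The unique maximizer is the logistic function in the theorem, with $\tau$ determined by the budget. It depends smoothly on $G$, and $\hat J$ is coercive. Let $G$ minimize $\hat J$, and let $T$ be the corresponding maximizer.

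By the envelope theorem, $G$ is a critical point of $J_T$. This is the displayed equation for $G^{-1}$. By the uniqueness in Lemma 5,
$$\min J_T=J_T(G)\ge\hat J(G)-N\sqrt\varepsilon\ge\Psi_k-N\sqrt\varepsilon .$$
The score $\ell_G+\sqrt\varepsilon\,\xi$ exceeds $\tau$ with probability $T(x)$. By Lemmas 4 and 5, its top $k$ has expected utility at least $\Psi_k-CN\sqrt\varepsilon$.

Together with Theorem 1, this places that utility, $\Psi_k$ and $\mathrm{OPT}_k$ within $CkL/\log(1/\varepsilon)+CN\sqrt\varepsilon$ of one another. All three lie in $[0,\kappa k]$; for $\Psi_k$, take $G=I$. Inequality (1) absorbs the second error term. ∎
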